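# Where to Center a Leave-One-Out Prediction Interval: The Best Assumption-Free Coverage Is (1−α)²/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jackknife and EnbPI take the $(1-\alpha)$ quantile of the leave-one-out residuals as the half-width of a prediction interval. We ask how to center such an interval, given the leave-one-out predictions, when nothing is assumed about the accuracy or stability of the learner. We determine the best worst-case coverage on exchangeable data exactly, at every sample size. It tends to $(1-\alpha)^2/2$, and a single leave-one-out prediction attains it. No aggregation of the predictions does better, and neither does multiplying the width by any constant. Additional centers do help: with $r\ge 1/(1-\alpha)$ of them, the optimum is $1-\alpha-1/(2r)$. The same limits hold for i.i.d. data. For exchangeable data, one interval cannot pass coverage $1/2$ even if its center uses every residual. The guarantee extends to $\beta$-mixing time series.

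**Keywords:** conformal prediction, jackknife, ensemble learning, minimax coverage

## 1. Introduction

Leave-one-out (LOO) residuals calibrate a prediction interval without data-splitting, and a bootstrap ensemble supplies them at almost no cost. EnbPI (Xu and Xie, 2021) uses them for time series. At a test point it holds $T$ LOO predictions and the $(1-\alpha)$ quantile $w$ of the LOO residuals. It reduces the predictions to one number and adds $\pm w$.

The reduction has been done in more than one way. The conference version uses the $(1-\alpha)$ quantile of the predictions, while the journal version (Xu and Xie, 2023) uses an aggregate such as their mean. The existing theory cannot compare these choices, because it assumes that the predictors are close to the true regression function. The choice matters when the predictors disagree. We therefore ask: *which center has the best coverage guarantee for an arbitrary learner, and how good is that guarantee?*

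### 1.1 Contributions

- We solve this problem exactly for exchangeable data, for every sample size, number of centers and inflation of the width (Theorem 1). One optimal rule takes equally spaced quantiles of the predictions with a random offset.
- We show that independence does not change the limiting answer, even if the half-width is an arbitrarily fast-growing function of $w$ (Theorem 2).
- For centers that use every residual and its pairing with the predictions, we show that the limiting optimum is $(1-\alpha)/2-O(\alpha^2)$ (Theorem 3).
- We show that the quantile center can have coverage near zero with 30 bootstrap models (Proposition 1). We also give a guarantee for mixing series that requires no estimation quality (Corollary 1).

Section 2 states the problem and the rule, Section 3 gives the main results, and Section 4 applies them to EnbPI. Section 5 lists open questions. All proofs are in Appendix A.

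### 1.2 Literature review

The closest work is Barber et al. (2021). They show that the jackknife, centered at the full-data fit, can have zero coverage. Their jackknife+ and jackknife-minmax have coverage $1-2\alpha$ and $1-\alpha$, but the lengths of these intervals are not controlled by $w$. Kim et al. (2020) extend the jackknife+ to bootstrap ensembles. Our guarantees use the leave-two-out arrays of these two papers. The zero-coverage example concerns one particular center, and we know of no earlier bound that applies to all centers.

Out-of-bag intervals of half-width $w$ appear in Johansson et al. (2014). Predicting with the out-of-bag ensemble of a random training point has also been proposed before (Boström et al., 2017), so we do not claim this device as new. Kim et al. (2020) note that these methods lack distribution-free guarantees. Under stability, the jackknife has approximately nominal coverage (Barber et al., 2021; Amann et al., 2023), and bagging provides stability relative to the range of the base learner (Soloff et al., 2024). For time series, Barber and Pananjady (2025) analyze split conformal prediction, and Jiang et al. (2026) modify the jackknife.

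Our counterexamples borrow several tools:

- Exchangeable counterexamples for LOO methods appear in Vovk (2015), and modular sums in Bian and Barber (2023).
- Indistinguishable decoy clusters are standard in list-decodable learning (Charikar et al., 2017).
- Lemma 2 is a form of known perfect bin-packing results (Karmarkar, 1982; Coffman et al., 2000).
- Using Ramsey's theorem to make a rule depend only on the order of its inputs follows Moran et al. (1985).

## 2. Problem Setup and Algorithm

### 2.1 Data and objective

We observe $(X_i,Y_i)_{i=1}^T$ with $T\ge2$ and predict $Y_N$ from $X_N$, where $N=T+1$. The LOO predictor $\hat f_{-i}$ is obtained from a learner $\mathcal A$ in one of two ways.

- *Plain:* run $\mathcal A$ on the training data without point $i$.
- *Ensemble:* run $\mathcal A$ on $B$ bootstrap samples of size $T$. Aggregate the models whose samples omit $i$ by a function $\phi$, with $\phi(\emptyset)=0$.

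Write
$$p_i=\hat f_{-i}(X_N),\qquad \hat\epsilon_i=|Y_i-\hat f_{-i}(X_i)|.$$
Fix $k\in\{1,\dots,T\}$ and let $w$ be the $k$-th smallest residual. In asymptotic statements, $k=\lceil(1-\alpha)T\rceil$ with $\alpha\in(0,1)$ fixed.

An *$r$-center rule*, for $1\le r\le T$, is a measurable map from the sorted predictions $p_{(1)}\le\dots\le p_{(T)}$, the value $w$ and an independent seed to centers $c_1,\dots,c_r$. With an inflation factor $\lambda\ge1$, it reports
$$\widehat C=\bigcup_{l=1}^r[c_l-\lambda w,\ c_l+\lambda w].\tag{1}$$
Our objective is to maximize the worst-case value of $\mathbb P(Y_N\in\widehat C)$.

The conference version of EnbPI has $r=\lambda=1$ and $c_1=p_{(k)}$. It slides its residual window after every $s$ predictions. Our results concern the intervals issued before the first slide, which are all of them when $s=\infty$.

### 2.2 Proposed rule

**Algorithm 1.**

1. Draw $U\sim\mathrm{Unif}(0,1)$.
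2. For $l=1,\dots,r$, set $c_l=p_{(\lceil(l-U)T/r\rceil)}$.
3. Return (1) with $\lambda=1$.

For $r=1$, this picks one LOO prediction uniformly at random. No further models are fitted, and the total length is at most $2rw$.

## 3. Theoretical Analyses

### 3.1 The optimal center

**Assumption 1** (Data). The $N$ observations are exchangeable.

**Assumption 2** (Symmetry). $\mathcal A$ and $\phi$ ignore the order of their inputs, and $\mathcal A$ may use an independent seed in each call. In the ensemble case, $B\sim\mathrm{Binomial}(\tilde B,(1-1/N)^T)$ for some $\tilde B$, as in Kim et al. (2020).

An *instance* is a data distribution together with a LOO scheme satisfying these assumptions. Let
$$H=\#\{i\le T:\ |Y_N-p_i|\le w\}$$
be the number of LOO predictions that would succeed as a center.

**Lemma 1.** *For every instance and every real $\zeta\ge0$,*
$$\mathbb E\min(H,\zeta)\ \ge\ \frac1{T+1}\sum_{m=1}^k\min(m,\zeta).$$

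The case $\zeta=1$ is the argument behind the jackknife-minmax guarantee. Define
$$V_{T,k,r}=\frac1{T+1}\sum_{m=1}^k\min\Big(1,\frac{rm}T\Big).$$
As $T\to\infty$, this converges to
$$v_r(\alpha)=\int_0^{1-\alpha}\min(1,rx)\,dx=
\begin{cases}r(1-\alpha)^2/2,& r(1-\alpha)\le1,\\[2pt] 1-\alpha-\dfrac1{2r},& r(1-\alpha)\ge1.\end{cases}$$

**Theorem 1** (Exact minimax coverage). *For all $T,k,r$ and every $\lambda\ge1$,*
$$\sup_{r\text{-center rules}}\ \inf_{\text{instances}}\ \mathbb P(Y_N\in\widehat C)=V_{T,k,r}.$$
*Algorithm 1 attains this value. In particular, the optimum for one interval is*
$$\frac{k(k+1)}{2T(T+1)}\ \longrightarrow\ \frac{(1-\alpha)^2}2 .$$

The upper bound comes from the following picture. Each observation would have its own value of $w$ if it were the test point. We put these values on widely separated scales. The model that omits $i$ must be accurate, at most points, on the scale of $i$. A test point can therefore rely on the models whose scales lie below its own. The remaining models form decoy clusters, whose sizes are chosen so that every cluster is equally likely to be the correct one.

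### 3.2 Independent observations

The construction for Theorem 1 samples without replacement, so each model can identify the observation it is missing. This is impossible for i.i.d. data. The limit is nevertheless the same.

**Theorem 2** (I.i.d. data). *Fix $\alpha$ and $r$. In (1), replace $\lambda w$ by $g(w)$, where $g:[0,\infty)\to[0,\infty)$ is nondecreasing, satisfies $g(w)\ge w$, and may depend on $T$. Then*
$$\lim_{T\to\infty}\ \sup_{r\text{-center rules}}\ \inf_{\text{i.i.d. instances}}\ \mathbb P(Y_N\in\widehat C)=v_r(\alpha).$$

In the proof, each model rounds a sum of widely separated weights. The rounding makes the decoy models agree, although none of them knows that it is a decoy.

### 3.3 Centers that use every residual

The jackknife+ relies on the pairing between $p_i$ and $\hat\epsilon_i$, and a center could use it too. A *paired rule* chooses one center from an independent seed and the unordered list of pairs $(p_i,\ Y_i-\hat f_{-i}(X_i))$. Its half-width is $\lambda w$.

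**Theorem 3** (Paired rules). *For all $T,k$ and $\lambda\ge1$,*
$$1-\frac T{2k}\ \le\ \sup_{\text{paired rules}}\ \inf_{\text{instances}}\ \mathbb P(Y_N\in\widehat C)\ \le\ \frac{k+1}{2(T+1)}.$$
*The lower bound holds for the rule that picks $p_i$ uniformly among the $k$ indices with the smallest $\hat\epsilon_i$. Moreover, there is an i.i.d. instance on which every paired rule has coverage at most $2/3$.*

At $k=T$ both bounds equal $1/2$. Thus no interval computed from these pairs can guarantee coverage above $1/2$ while keeping its length within a fixed multiple of the *largest* LOO residual. For general $\alpha$, the limiting bounds differ by $\alpha^2/(2-2\alpha)$.

### 3.4 Remarks

**Remark 1** (Size of the guarantees). At $\alpha=0.1$, the optimal coverage is as follows.

| $r$ | 1 | 2 | 5 | 10 | 50 |
|---|---|---|---|---|---|
| $v_r(0.1)$ | 0.405 | 0.65 | 0.80 | 0.85 | 0.89 |

For one paired center it lies between $0.444$ and $0.45$.

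**Remark 2** (Comparison with earlier arguments). Exchanging the test point with one training point already gives coverage $1/2-\alpha$ for a single LOO predictor. At $r=1$, the main content of our results is therefore the upper bound. For larger $r$, the jackknife+ counting argument gives $\mathbb P(H\le xT)\le2(\alpha+x)+o(1)$. This would certify only $1-2\alpha-1/r$ for Algorithm 1, which is twice the true miscoverage.

**Remark 3** (Applicability). All upper bounds hold for plain LOO and for ensembles with median aggregation. Theorem 2 also holds with mean aggregation. The extremal learners are very unstable, and their ensemble versions need very large $B$. The bounds describe what can be guaranteed, not typical performance.

## 4. Application to EnbPI

The quantile center fails even for a small ensemble of bounded models.

**Proposition 1.** *Fix a nonrandom $B$, let $\phi$ be the mean, and suppose that $\mu_B:=(1-e^{-1})^B<\min(\alpha,1-\alpha)$. There are i.i.d. data and a $[0,1]$-valued learner for which*
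$$\limsup_{T\to\infty}\mathbb P\big(|Y_N-p_{(k)}|\le w\big)\le\mu_B/\alpha .$$

For $B=30$ and $\alpha=0.1$, the bound is about $10^{-5}$. The example lies outside the assumptions of Xu and Xie (2021), so it does not contradict their theorem.

Now let $Z_t=(X_t,Y_t)$ be stationary. Let $\beta(\tau)$ be the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge\tau}$ and the product of their laws. Take $K\ge\max(r,2)$ training blocks of equal length, at least $\tau$ apart. Treat each block as one unit in Assumption 2, leaving out or resampling whole blocks. Let $w$ be the $(1-\alpha)$ quantile of the pooled residuals.

**Corollary 1** (Mixing series). *At any time $t$ at least $\tau$ after the last block, Algorithm 1 applied to the $K$ predictions satisfies*
$$\mathbb P(Y_t\in\widehat C)\ \ge\ \frac K{K+1}\,v_r(\alpha)-K\beta(\tau).$$

This needs neither consistency nor a Lipschitz error distribution. It does assume mixing of the observations, whereas Xu and Xie assume it only of the errors.

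## 5. Conclusion and Extension

Without assumptions on the learner, the best center computed from the LOO predictions and $w$ is a single one of those predictions. Its guarantee is $(1-\alpha)^2/2$ in the limit. Widening the interval does not improve this, while adding centers brings it toward $1-\alpha$.

Three questions remain open.

1. What is the exact optimum for paired rules? In particular, can they exceed $1/2$ on i.i.d. data?
2. What is the optimum when $B$ is small compared with $T$?
3. How does the optimum change as sliding replaces LOO residuals by test residuals?

## Appendix A. Proofs

### A.1 The leave-two-out array and Lemma 1

For distinct $i,j\le N$, let $P_{ji}$ be the prediction at $X_j$ of the model fitted to all $N$ observations except $i$ and $j$. Put $R_{ji}=|Y_j-P_{ji}|$.

In the ensemble case, draw $\tilde B$ samples of size $T$ from $\{1,\dots,N\}$ and aggregate those omitting both indices. The samples omitting $N$ are ordinary bootstrap samples of the training data, and their number has the law in Assumption 2. In both cases we may therefore take $p_i=P_{Ni}$ and $\hat\epsilon_i=R_{iN}$. The law of $R$ is invariant under relabeling the indices.

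Let $w_j$ be the $k$-th smallest entry of the column $(R_{ij})_{i\ne j}$, and let $H_j=\#\{i\ne j:R_{ji}\le w_j\}$. Each $H_j$ has the law of $H$. It suffices to prove, for every array, that
$$\sum_{j=1}^N\min(H_j,\zeta)\ge\sum_{m=1}^k\min(m,\zeta).\tag{2}$$
Both sides are linear between integers and constant for $\zeta\ge T$, so let $\zeta\le T$ be an integer.

Relabel so that $w_1\le\dots\le w_N$. Call $(j,i)$ *good* if $i\le\zeta$, $j>i$ and $R_{ji}\le w_i$. Since $w_i\le w_j$, row $j$ has at most $\min(H_j,\zeta)$ good pairs.

Column $i\le\zeta$ has $N-i$ entries with $j>i$, and at most $T-k$ of them exceed $w_i$. It thus has at least $(k+1-i)_+$ good pairs. Finally, $\sum_{i\le\zeta}(k+1-i)_+=\sum_{m\le k}\min(m,\zeta)$, which proves (2). ∎

### A.2 Tools for the upper bounds

**Lemma 2** (Random partitions).

*(a) For integers $1\le n\le T$, there is a random finite vector of integers in $\{1,\dots,n\}$ with sum $T$, in which each of these values occurs $2T/(n(n+1))$ times in expectation.*

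*(b) For $0<\gamma\le1$, there is a random finite vector $\pi$ of positive numbers with sum $1$ such that, for all measurable $F\ge0$,*
$$\mathbb E\sum_\rho F(\pi_\rho)=\frac2{\gamma^2}\int_0^\gamma F(x)\,dx .$$

*Proof.* (a) It suffices to make the expected counts equal, since the sum $T$ then determines their value. Use induction on $n+T$.

- If $T=n$, take $(m,n-m)$ with $m$ uniform on $\{0,\dots,n\}$, and delete any zero.
- If $n<T<2n$, take $(m,T-m)$ with $m$ uniform on $\{T-n,\dots,n\}$. If $T-n\ge2$, mix this with the vector for $(T-n-1,T)$, using weights that equalize the counts.
- If $T\ge2n$, concatenate the vectors for $(n,n)$ and $(n,T-n)$.

(b) Put $\gamma_0=\gamma$. While $\gamma_m>0$, let $t_m\in\{1,1/2,1/4,\dots\}$ satisfy $t_m/2<\gamma_m\le t_m$, and put $\gamma_{m+1}=t_m-\gamma_m$. Since $\gamma_{m+1}<t_m/2$, the intervals $(\gamma_{m+1},\gamma_m)$ tile $(0,\gamma)$.

Choose $m$ with probability $(\gamma_m^2-\gamma_{m+1}^2)/\gamma^2$. Draw $x$ uniformly from $(\gamma_{m+1},\gamma_m)$, and take $1/t_m$ copies of each of $x$ and $t_m-x$. Given $m$, the entries have constant intensity $2/(\gamma_m^2-\gamma_{m+1}^2)$ on that interval. Mixing over $m$ gives intensity $2/\gamma^2$. ∎

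**Lemma 3** (Realization).

*(a) Any random array $((Y_j),(P_{ji}))$, relabeled uniformly at random, is the array of a plain instance.*

*(b) Consider a plain instance with a deterministic learner, bounded predictions and almost surely distinct observations. There is a base learner whose median ensembles reproduce all its LOO predictors with probability tending to one as $\tilde B\to\infty$. There is also one whose mean ensembles reproduce them up to factors that are independent of the data and tend to one in probability.*

*Proof.* (a) Assign the labels $1,\dots,N$ to the observations in uniformly random order. The observation labeled $j$ has response $Y_j$, and its feature records $j$ and the matrix $P$. Given $T-1$ training labels and the query label $j$, the learner finds the missing label $i$ and returns $P_{ji}$.

(b) Call a bootstrap sample *full* if it has exactly $T-1$ distinct points. A sample omitting $i$ is full with some probability $\theta>0$.

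For the median, use the plain fit to the distinct points of each full sample. On other samples, return $+\Lambda$ or $-\Lambda$ by a fair coin, where $\Lambda$ exceeds all predictions in absolute value. Each extreme has probability $(1-\theta)/2<1/2$, so the law of large numbers gives the claim. For the mean, return the plain fit divided by $\theta$ on full samples, and zero otherwise. ∎

By (a), an exchangeable counterexample only needs an array. Its coverage is the average over $j$ of the probability of covering label $j$, whose predictions form row $j$ and whose residuals form column $j$. All our upper-bound examples satisfy the conditions of (b).

Below, distinct symbols $\xi$ denote independent $\mathrm{Unif}[-1,1]$ variables, and distinct symbols $\eta$ denote independent copies of $\xi-\xi'$. Shifting either law by $t$ changes it by at most $|t|$ in total variation.

### A.3 Proof of Theorem 1

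**Guarantee.** The predictions within $w$ of $Y_N$ occupy consecutive ranks, say $m+1,\dots,m+H$. Algorithm 1 covers exactly when the grid $\{(l-U)T/r\}_{l\le r}$ meets $(m,m+H]$. Given the data, this has probability $\min(1,rH/T)$. Apply Lemma 1 with $\zeta=T/r$.

**Construction.** Put $n=\min(k,\lfloor T/r\rfloor)$, $\mu=2T/(n(n+1))$ and $L=6\lambda T$. Let $Q$ be the law in Lemma 2(a). Draw $J$ uniformly from $\{1,\dots,J_0\}$, and set $W_i=L^{J+i}G_i$ with $G_i$ i.i.d. uniform on $[1,2]$. Let $\Lambda\ge2L^{J_0+N}$. Define the rows as follows, making all new draws independently.

1. *Label $1$.* Draw $Y_1\sim\mathrm{Unif}[0,1]$, and put $P_{1i}=Y_1+W_i$.
2. *Labels $2\le j\le n+1$.* Draw a vector $\pi$ and an index $\rho$ with probability $Q(\pi)\mathbf 1\{\pi_\rho=j-1\}/\mu$. Place site $\kappa$ at $3\lambda W_j\kappa$, and put $Y_j$ at site $\rho$. The $j-1$ models $i<j$ predict site $\rho$. Distribute the other models so that each site $\kappa$ has $\pi_\kappa$ predictions.
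3. *Labels $n+2\le j\le k+1$.* Put $Y_j=P_{ji}=0$.
4. *Labels $j\ge k+2$.* Draw $Y_j\sim\mathrm{Unif}[\Lambda,2\Lambda]$, and put $P_{ji}=0$.

**Widths.** Consider a column $j\ge2$. Row $1$ contributes $W_j$. A row $i$ of type 2 contributes zero if $i>j$, and at most $3\lambda TW_i\le W_j$ if $i<j$. Rows of type 3 contribute zero, and rows of type 4 contribute at least $\Lambda\ge W_j$.

Hence $w_j=W_j$ for $2\le j\le k+1$, and $w_j\le W_j$ for $j\ge k+2$. Column $1$ has $k$ zeros, so $w_1=0$.

**Coverage.** Fix any rule. At label $1$, it reports at most $r$ points. The response and predictions have a joint density, so the coverage is zero.

At a label of type 4, the input is independent of the response. The coverage is at most $4r\lambda L^{J_0+N}/\Lambda$.

At a label of type 2, the input is a function of $(\pi,W_j)$ alone. Replace $W_j$ by $L^JG_1$, at a total variation cost of at most $N/J_0$. Let $q(\pi,\rho)$ be the resulting probability of covering site $\rho$, which no longer depends on $j$. An interval contains at most one site, so $\sum_\rho q(\pi,\rho)\le r$. The sum of these coverage probabilities over labels of type 2 is
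$$\sum_{m=1}^n\sum_{\pi,\rho}\frac{Q(\pi)\mathbf 1\{\pi_\rho=m\}}\mu\,q(\pi,\rho)\le\frac r\mu=\sum_{m=1}^n\frac{rm}T .$$

Labels of type 3 contribute at most $k-n$. Divide the total by $N$, let $\Lambda\to\infty$, and then let $J_0\to\infty$. The resulting bound is $V_{T,k,r}$. ∎

### A.4 Proof of Theorem 2

The lower bound follows from Theorem 1. For the upper bound, fix $0<\delta<\min(\alpha,1-\alpha)$ and put $\gamma=\min(1-\alpha-\delta,1/r)$. Fix $T$, a rule, and $\varepsilon>0$.

For large $L$, define *scales* by $\tau_1=1$ and $\tau_{n+1}=Lg(4\tau_n)$. The notation $o_L(1)$ denotes a bound that depends only on $T,r,L$ and vanishes as $L\to\infty$. We fix $L$ so that each such bound below is at most $\varepsilon$.

**Step 1: A reference experiment.** Take scales $\sigma_1<\dots<\sigma_{T+3}$ and a partition $\mathcal P$ of $\{1,\dots,T\}$ into nonempty blocks. For $A\in\mathcal P\cup\{\emptyset\}$, define a site
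$$z_A=\sigma_{T+3}\xi+\sigma_{T+2}\xi_A .$$
Give the rule the predictions $z_A+\sigma_l\eta_l$, for $l\in A\in\mathcal P$, and the value $w=\sigma_{T+1}|\eta_0|$. Let $q_\sigma(\mathcal P,A)$ be the probability that it covers $z_A$.

Each interval has length at most $2\sigma_{T+2}/L$. With probability $1-o_L(1)$, no two sites are that close. Also, $\xi_\emptyset$ is independent of the input. Therefore
$$\sum_{A\in\mathcal P}q_\sigma(\mathcal P,A)\le r+o_L(1),\qquad q_\sigma(\mathcal P,\emptyset)\le o_L(1).$$

Color each $(T+3)$-set of scales by the vector $(\lfloor q_\sigma(\mathcal P,A)/\varepsilon\rfloor)_{\mathcal P,A}$. Ramsey's theorem (Ramsey, 1930) states that any finite coloring of the $n$-subsets of an infinite set is constant on the $n$-subsets of some infinite subset. Let $\mathcal S$ be such a set of scales. Let $q(\mathcal P,A)$ be the values at one fixed tuple from $\mathcal S$, but set $q(\mathcal P,\emptyset)=0$. For every tuple $\sigma$ from $\mathcal S$,
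$$q_\sigma(\mathcal P,A)\le q(\mathcal P,A)+\varepsilon,\qquad\sum_{A\in\mathcal P}q(\mathcal P,A)\le r+\varepsilon.\tag{3}$$

**Step 2: The data.** Let $h(u)=e^{Mu}$, with $M$ to be chosen large. The learner will use real *levels* in $[-e^M,Ne^M]$. Map their possible integer parts into $\mathcal S$ in strictly increasing order, and write $\sigma(\ell)$ for the image of $\lfloor\ell\rfloor$. Choose $\bar\sigma\in\mathcal S$ above all these images.

The features are i.i.d. Each $X_j$ contains independent variables $U_j,\theta_j\sim\mathrm{Unif}(0,1)$, a variable $\xi_j$, and a table $(\xi_j(n,\kappa))_{n\in\mathbb Z,\kappa\ge1}$. The response is $Y_j=\bar\sigma\xi_j$.

The feature also contains a probability vector $\pi^j$ and a marked index $\rho_j$ with $\pi^j_{\rho_j}=1-U_j$. They are drawn jointly with $U_j$, independently of the rest, so that
$$\mathbb E\big[F(\pi^j,\rho_j);\ 1-U_j<\gamma\big]=\frac{\gamma^2}2\,\mathbb E\sum_\rho F(\pi,\rho)\tag{4}$$
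for all $F\ge0$, with $\pi$ from Lemma 2(b). That lemma makes (4) consistent with $U_j$ being uniform. When $1-U_j\ge\gamma$, take $\pi^j=(1-U_j,U_j)$ and $\rho_j=1$. The whole feature can be encoded measurably as one real number.

We may let every prediction $P_{ji}$ use its own independent random numbers. To arrange this with a deterministic learner, give each feature a uniform tag from a large finite set of integers, and a sequence of independent seeds. A model reads the query's seed indexed by the sum of its training tags. If all tags are distinct, different ordered pairs $(j,i)$ read different seeds. This fails with probability at most $\varepsilon$, and we condition on distinct tags from now on.

**Step 3: The learner.** Call $j$ *spoiled* if $U_j<\alpha-\delta$. For such a point, put $P_{ji}=10\bar\sigma$.

Otherwise, the model computes $S_i=\sum_{m\le N,\,m\ne i}h(U_m)$, a sum over its training data and the query. It rounds $S_i$ down to the grid $\frac12h(U_j)(\mathbb Z+\theta_j)$ and calls the result $\ell_{ji}$. It then independently draws:

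- an index $\kappa_{ji}\ne\rho_j$, equal to $\kappa$ with probability $\pi^j_\kappa/U_j$;
- a variable $U'_{ji}\sim\mathrm{Unif}(U_j,1)$;
- a variable $\eta_{ji}$.

With $\ell'_{ji}=\ell_{ji}-h(U'_{ji})$, it returns
$$P_{ji}=Y_j+\sigma(\ell_{ji})\big[\xi_j(\lfloor\ell_{ji}\rfloor,\kappa_{ji})-\xi_j(\lfloor\ell_{ji}\rfloor,\rho_j)\big]+\sigma(\ell'_{ji})\eta_{ji}.\tag{5}$$
This is a symmetric learner, and it can compute $Y_j$ from $X_j$. Since $h\ge1$, we have $\sigma(\ell'_{ji})\le\sigma(\ell_{ji})/L$. Spoiled residuals are at least $9\bar\sigma$, and all others are at most $4\max_\ell\sigma(\ell)$.

Let $j^*$ be the training index with the $(T-k+1)$-th smallest $U_j$, and let $E=\{|U_{j^*}-\alpha|<\delta\}$. The probability of $E$ depends only on $T,\alpha,\delta$ and tends to one as $T\to\infty$.

On $E$, at most $T-k$ training points are spoiled, so $g(w)\le\bar\sigma/L$. A spoiled test point has a response independent of the rule's input. Its contribution to coverage on $E$ is therefore $o_L(1)$. Test points with $\alpha-\delta\le U_N\le1-\gamma$ contribute at most $1-\gamma-\alpha+\delta$.

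It remains to treat $E\cap\{1-U_N<\gamma\}$. On this event, $U_{j^*}<U_N$.

**Step 4: The order of the levels.** Call model $i$ *accurate* if $U_i>U_N$, and a *decoy* otherwise. Define its cluster $\kappa_i$, a variable $D_i$, and its *fine level* as follows.

| Model | $\kappa_i$ | $D_i$ | Fine level |
|---|---|---|---|
| accurate | $\rho_N$ | $U_i$ | $\ell_{Ni}$ |
| decoy | $\kappa_{Ni}$ | $U'_{Ni}$ | $\ell'_{Ni}$ |

Let $S=\sum_{m\le N}h(U_m)$, and call $S-\ell$ the *depth* of level $\ell$. As $M\to\infty$, we have $h(u)\to\infty$ and $h(u)/h(u')\to0$ whenever $0<u<u'$. Hence the following hold outside an event of vanishing probability.

(a) All decoys have the same level $\ell_{Ni}=\ell^*$, of depth less than $h(U_N)/2$. Indeed, $S$ and $S-h(U_i)$ round differently with conditional probability at most $2h(U_i)/h(U_N)$.

(b) The fine level of model $i$ has depth $(1+o(1))h(D_i)$, where $D_i>U_N$.

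(c) For an unspoiled training point $j$, the level $\ell_{jN}$ has depth $h(U_N)+\theta'_jh(U_j)/2$, where $\theta'_j$ is uniform on $(0,1)$ given $U_1,\dots,U_N$. These levels therefore decrease as $U_j$ increases, with gaps greater than one. The depth of $\ell_{j^*N}$ is $(1+o(1))h(U_N)$.

It follows that the fine levels, listed by decreasing $D_i$ and followed by $\ell_{j^*N}$ and $\ell^*$, form an increasing sequence with gaps greater than one. Choose $M$ so that these order relations fail with probability at most $\varepsilon$. The scales of these levels, followed by $\bar\sigma$, then form a tuple $\sigma_1<\dots<\sigma_{T+3}$ from $\mathcal S$.

**Step 5: Comparison with the reference experiment.** List the models by decreasing $D_i$. Let $A_\kappa$ be the set of positions occupied by cluster $\kappa$, and let $\mathcal P$ consist of the nonempty $A_\kappa$. Condition on everything except the $\xi$ and $\eta$ variables, and suppose that the relations of Step 4 hold.

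With probability $1-o_L(1)$, the unspoiled residuals are ordered as their scales are. By (c), we then have $w=R_{j^*N}$.

Delete the last term of (5) from $P_{j^*N}$ and from the accurate predictions. Each of their bracketed terms is a separate independent copy of $\eta$. The deletions therefore cost $o_L(1)$ in total variation.

Next, shift $Y_N$ and all the test predictions by $\sigma_{T+2}\,\xi_N(\lfloor\ell^*\rfloor,\rho_N)$. This amounts to shifting $\xi_N$ by at most $1/L$, and costs another $o_L(1)$.

The result is exactly the reference experiment, with response $z_{A_{\rho_N}}$. By (3), the conditional coverage is at most $q(\mathcal P,A_{\rho_N})+4\varepsilon$.

**Step 6: Averaging.** Since $q\ge0$, we may drop the restrictions to $E$ and to the event of Step 4 when integrating this bound.

Given $(\pi^N,\rho_N)$, the pairs $(\kappa_i,D_i)$ are i.i.d. A model is accurate with probability $1-U_N=\pi^N_{\rho_N}$, so $\kappa_i$ has law $\pi^N$. In every cluster, $D_i$ is uniform on $(U_N,1)$. The cluster labels, listed by decreasing $D_i$, are thus i.i.d. from $\pi^N$, *whichever index is marked*. By (4) and (3),
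$$\mathbb E\big[q(\mathcal P,A_{\rho_N});\ 1-U_N<\gamma\big]=\frac{\gamma^2}2\,\mathbb E\sum_\rho q(\mathcal P,A_\rho)\le\frac{\gamma^2}2(r+\varepsilon).$$
Collecting terms, the coverage is at most
$$\mathbb P(E^c)+(1-\gamma-\alpha+\delta)+\frac{r\gamma^2}2+8\varepsilon .$$
The rule and $\varepsilon$ were arbitrary. Letting $T\to\infty$ and then $\delta\to0$ gives $v_r(\alpha)$.

**Mean aggregation.** Lemma 3(b) multiplies the predictions by factors that tend to one and are independent of the data. Under the conditioning of Step 5, the responses and unspoiled predictions have a joint density. Their law therefore changes by a vanishing amount in total variation. Spoiled residuals remain the largest, and the predictions at a spoiled test point remain independent of its response. The same bound follows as $\tilde B\to\infty$. ∎

### A.5 Proof of Theorem 3

**Lower bound.** In the array, let each $j$ *select* the $k$ indices $i$ with the smallest $R_{ij}$, breaking ties at random. There are $Nk$ selections and $NT/2$ unordered pairs. At least $Nk-NT/2$ pairs therefore select each other.

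In such a pair, suppose that $R_{ji}\le R_{ij}$. Then $R_{ji}\le w_j$, so centering at $P_{ji}$ covers $Y_j$. At least a fraction $1-T/(2k)$ of all selections succeed, and exchangeability gives the bound.

**Upper bound.** Call labels $1,\dots,k+1$ *active* and the others *passive*. Draw $J$ uniformly from $\{1,\dots,J_0\}$. Draw the responses independently, uniformly on $[0,\Lambda]$ for active labels and on $[\Lambda^2,2\Lambda^2]$ for passive labels.

Put $P_{ji}=0$ if either label is passive. For active $i\ne j$, put
$$P_{ji}=Y_j+\mathbf 1\{i>j\}L^{J+j}\xi_j+L^{J+j-2|i-j|}\xi_{ji}.$$
At a passive label, $w\le\Lambda$ and the input is independent of the response. Its coverage is at most $2\lambda/\Lambda$.

Fix an active $j$ and write $M=J+j$. For active $i$ with $d=|i-j|\ge1$,
$$P_{ij}-Y_i=\begin{cases}L^{M-d}(\xi_i+L^{-2d}\xi_{ij}),&i<j,\\ L^{M-d}\xi_{ij},&i>j.\end{cases}$$
Make three changes to the joint law of the input and the response.

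1. Delete the terms $L^{-2d}\xi_{ij}$, at a total variation cost of at most $T/L^2$.
2. Give $M$ the law of $J$, at a cost of at most $N/J_0$.
3. Shift $Y_j$ and its active predictions by $-L^M\xi_j/2$, at a cost of at most $L^{J_0}/\Lambda$.

The two sites $Y_j$ and $Y_j+L^M\xi_j$ are now exchangeable given $M$. The first carries $j-1$ pairs, and the second carries $k+1-j$. At either site $z$, the $d$-th pair has the form
$$\big(z+L^{M-2d}\xi,\ L^{M-d}\xi'\big),$$
with fresh variables $\xi,\xi'$. The passive pairs are independent of all this and have the same law for every active $j$.

Labels $j$ and $k+2-j$ can thus be coupled to have identical inputs, with their responses at opposite sites. Since $w\le L^{M-1}$, one interval contains both sites with probability at most $2\lambda/L$. The two coverage probabilities sum to at most $1+2\lambda/L$.

Sum over $j$ and divide by $N$. Letting $\Lambda\to\infty$ and then $J_0,L\to\infty$ gives $(k+1)/(2N)$.

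**The i.i.d. bound.** Take $L>8\lambda$, and let $\iota(a)=\sum_{n\ge1}a_nL^{-n}$ for a binary sequence $a$. Let $X_j=(U_j,a^j)$ consist of a uniform variable and independent fair bits, and put $Y_j=\iota(a^j)$.

Let $v^i$ be the binary expansion of $\sum_{m\le N,\,m\ne i}U_m$ modulo one. Define $P_{ji}=\iota(a^j\oplus v^i)$, where $\oplus$ is bitwise addition modulo two. These $N$ sums are i.i.d. uniform, because a nonsingular integer matrix preserves the uniform law on the torus.

The test predictions $\iota(a^N\oplus v^i)$ are therefore independent of $a^N$. The residuals depend only on $v^N$ and $a^1,\dots,a^T$. Hence $a^N$ is independent of the whole input and $v^N$ jointly.

With probability $2^{-n}$, the first nonzero bit of $v^N$ is in position $n$, and then $w\le2L^{-n}$. Sequences that differ before position $n$ have images at least $L^{1-n}/2>2\lambda w$ apart. The interval therefore covers at most one of the $2^{n-1}$ equally likely prefixes of $a^N$. The coverage is at most $\sum_{n\ge1}2^{-n}2^{1-n}=2/3$. ∎

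### A.6 Proofs for Section 4

*Proof of Proposition 1.* Let $Y=0$ and $X\sim\mathrm{Bernoulli}(1-\mu_B/\alpha)$. The $b$-th bootstrap model is $x\mapsto U_bx$, where $U_b\sim\mathrm{Unif}(0,1)$ is its seed. Let $I_i$ be the set of models omitting $i$, and let $z_i$ be the mean of $U_b$ over $I_i$. The residuals are $X_iz_i$, and the predictions at $X_N=1$ are $z_i$.

Distinct sets give distinct means almost surely. The patterns $I_i$ are asymptotically pairwise independent, so the fraction of indices with $I_i=I$ converges in probability to
$$e^{-|I|}(1-e^{-1})^{B-|I|}\le\mu_B .$$
Thus $z_{(k)}>0$ with probability tending to one, and at most $(\alpha+\mu_B+o_P(1))T$ indices have $z_i\ge z_{(k)}$.

The $X_i$ are independent of the $z_i$. The fraction of residuals that are at least $z_{(k)}$ is therefore at most
$$(1-\mu_B/\alpha)(\alpha+\mu_B)+o_P(1)=\alpha-\mu_B^2/\alpha+o_P(1).$$
Hence $w<z_{(k)}$ with probability tending to one. On this event, the interval misses whenever $X_N=1$. ∎

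*Proof of Corollary 1.* Apply the definition of $\beta(\tau)$ at each of the $K$ gaps, as in Yu (1994). At a total variation cost of $K\beta(\tau)$, the blocks and the test point become independent. By stationarity, we may then regard the test point as a uniformly chosen member of a $(K+1)$-th independent block.

Repeat the proof of (2) with blocks as indices, averaging over the points of each block. In column $i$, the fractions of residuals exceeding $w_i$ sum over blocks to at most $\alpha K$. The good pairs in that column thus have total weight at least $(K+1-i-\alpha K)_+$. For $0\le\zeta\le K$, linear interpolation gives
$$(K+1)\,\mathbb E\min(H,\zeta)\ \ge\ \int_0^\zeta\big((1-\alpha)K-\lfloor u\rfloor\big)_+\,du\ \ge\ \int_0^{(1-\alpha)K}\min(u,\zeta)\,du .$$
Take $\zeta=K/r$ and divide by $(K+1)\zeta$. ∎
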